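# Acceleration Without Inertia: Optimal Rates of Averaged Forward–Backward Iterations for Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A recent viscosity algorithm for convex bilevel problems combines two inertial steps with an average of two forward–backward evaluations. We ask how much acceleration averaging can produce by itself. We consider a convex quadratic loss with $L$-Lipschitz gradient plus an arbitrary closed convex regularizer, and all schemes that use only convex combinations and $N$ forward–backward evaluations.

For a constant step $\kappa/L$ with $1\le\kappa\le N^2$, the best worst-case objective gap has exact order $1/(N\sqrt\kappa)+\kappa/N^2$. The best constant step, tuned to $N$, therefore gives order $N^{-4/3}$. The upper bound is attained by a viscosity algorithm which, for every fixed $\kappa\ge1$, converges strongly to the solution nearest the starting point. With quadratically growing steps, a mean value iteration with explicit weights attains the optimal order $N^{-2}$. This rate requires steps of order at least $N^2/L$.

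2020 *Mathematics Subject Classification.* 47J25, 65K05, 90C25, 90C60.

*Key words and phrases.* Convex bilevel optimization; mean value iteration; forward–backward operator; long steps; lower complexity bounds.

## 1. INTRODUCTION

Many fixed point algorithms in optimization are assembled from three operations: evaluating an operator, forming a convex combination, and extrapolating. Their speed is usually credited to the last of these. We study what the first two can achieve on the following problem in a real Hilbert space $H$.

**Inner-level problem:**

$$\min_{x\in H}\ \varphi(x):=f(x)+g(x),\qquad f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle. \tag{1.1}$$

Here $A$ is self-adjoint with $0\preceq A\preceq LI$, and $g$ is proper, convex and lower semicontinuous. We assume that the solution set $\Omega$ is nonempty, and write $\varphi^*=\min\varphi$.

**Outer-level problem:**

$$\min_{x\in\Omega}\ \omega(x):=\tfrac12\|x-x_0\|^2. \tag{1.2}$$

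The solution of (1.2) is $x^*=P_\Omega x_0$, and we put $R=\|x_0-x^*\|$. For every $c>0$, the set $\Omega$ is the fixed point set of the forward–backward operator

$$T_c=\operatorname{prox}_{cg}(I-c\nabla f).$$

This operator is nonexpansive if $c\le2/L$. For longer steps its Lipschitz constant can be as large as $cL-1$.

Mann [2] proposed evaluating an operator at a weighted mean of all earlier iterates. Halpern [3] and Moudafi [4] obtained strong convergence by averaging with an anchor or a contraction, and Sabach and Shtern [5] applied this to bilevel problems. Recently, Rozyyev and Suantai [1] introduced the algorithm MIFBA and tested it on a LASSO instance of (1.1)–(1.2). When its inertial and viscosity terms are removed, what remains is

$$u_{n+1}=(1-\beta)T_cu_n+\beta T_c^2u_n. \tag{1.3}$$

They require $c<2/L$. We show in Proposition 3.1 that, on (1.1), the average in (1.3) can stabilize any step below $4/L$. This suggests a question:

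*If more evaluations are averaged and the step is made longer, how fast can one solve (1.1) with no inertia at all?*

We call the iteration

$$y_k\in\operatorname{conv}\{x_0,\dots,x_{k-1}\},\qquad x_k=T_{c_k}y_k\qquad(1\le k\le N), \tag{1.4}$$

with an output $\bar x\in\operatorname{conv}\{x_0,\dots,x_N\}$, an *averaging scheme*. The following table gives the best worst-case value of $(\varphi(\bar x)-\varphi^*)/(LR^2)$ over problems (1.1), up to absolute constants.

| Steps | Optimal order |
|---|---|
| $c_k<2/L$ | $N^{-1}$ |
| $c_k\equiv\kappa/L$, with $1\le\kappa\le N^2$ | $\dfrac1{N\sqrt\kappa}+\dfrac{\kappa}{N^2}$ |
| best constant step for the given $N$ | $N^{-4/3}$ |
| unrestricted | $N^{-2}$ |

The first row and the lower bound in the last row are classical in order. The other bounds appear to be new.

The rate $N^{-2}$ itself is attained by FISTA [6], which extrapolates. The methods of Auslender and Teboulle [7] and Tseng [8] attain it with convex combinations, but they take the gradient at one point and center the proximal step at another. They are therefore not iterations of $T_c$. Attouch, Boţ and Nguyen [9] obtain acceleration from averaging and growing steps by using the proximal map of the whole objective. General mean value iterations have been analyzed for quasinonexpansive operators [10] and, without nonexpansiveness, for linear maps [11].

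The closest results concern long steps. For quadratic $f$ and $g=0$, acceleration by Chebyshev steps goes back to Young [12], and Flammarion and Bach [13] showed that averaging and acceleration obey a common recurrence. For $g=0$ and strongly convex $f$, accelerated methods can also be written in terms of averages of long steps [14, 15]. That observation motivated our approach.

Such arguments do not pass automatically through a proximal map. Bok and Altschuler [16] point out that even two Chebyshev steps can cease to be contractive when one is inserted. Their silver schedule is of the form (1.4) and has rate $N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$ for all smooth convex $f$. Jeong and Hong [17] proved that this exponent is optimal for gradient descent with predetermined steps on that class. We know of no faster earlier guarantee for (1.4) with general $g$ and prescribed steps and weights. For quadratic $f$, our results exceed it with a single constant step, and reach the exponent $2$ with growing steps.

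Section 2 contains the preliminary facts. Section 3 gives the algorithms, their analysis and the lower bounds. Section 4 specializes the results to the learning model of [1], and Section 5 states what remains open.

## 2. PRELIMINARIES

Write $\langle x,y\rangle_A=\langle Ax,y\rangle$ and $\|x\|_A^2=\langle x,x\rangle_A\le L\|x\|^2$. We use standard facts from convex analysis [18], and the identity

$$2\langle x,y-x\rangle=\|y\|^2-\|x\|^2-\|x-y\|^2. \tag{2.1}$$

Moving a linear term from $f$ to $g$ does not change $T_c$, and the schemes (1.4) commute with translations. Since $-\nabla f(x^*)\in\partial g(x^*)$, we may assume in all proofs of upper bounds that

$$x^*=0,\qquad f=\tfrac12\|\cdot\|_A^2,\qquad g\ge g(0)=0. \tag{2.2}$$

Then $\varphi^*=0$ and $R=\|x_0\|$. The relation $x_k=T_{c_k}y_k$ means that

$$s_k:=\frac{y_k-x_k}{c_k}-Ay_k\in\partial g(x_k). \tag{2.3}$$

We set $s_0=0$. The next lemma is a weighted sum of convexity inequalities, a technique familiar from performance estimation [19] and multiplier analysis [20].

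**Lemma 2.1.** *Assume (2.2). Let $B_0=0$, $m_k\ge0$ and $0\le B_k\le B_{k-1}+m_k$. Then*

$$\sum_{k=1}^n m_kg(x_k)\le\sum_{k=1}^n\big\langle x_k,(B_{k-1}+m_k)s_k-B_{k-1}s_{k-1}\big\rangle .$$

*Proof.* The conjugate $g^*$ is nonnegative, because $g(0)=0$. We have

$$\langle x_k,s_k\rangle=g(x_k)+g^*(s_k),\qquad \langle x_k,s_{k-1}\rangle\le g(x_k)+g^*(s_{k-1}).$$

Hence the $k$th term on the right is at least $m_kg(x_k)+B_kg^*(s_k)-B_{k-1}g^*(s_{k-1})$. Summing over $k$ proves the claim. □

## 3. MAIN RESULTS

Throughout this section, a *problem* means an instance of (1.1) with $\Omega\ne\emptyset$, together with a starting point. In particular, $f$ is always quadratic.

We begin with (1.3). That a short step can stabilize a long one is known for gradient descent [21]. Here both evaluations use the same step, and $g$ is arbitrary.

**Proposition 3.1.** *Let $0<\beta<1$ and $c>0$, and let $\{u_n\}$ satisfy (1.3). Then $\varphi(T_cu_n)\to\varphi^*$ for every problem if and only if*

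$$cL<1+\frac1{\max\{\beta,1-2\beta\}}. \tag{3.1}$$

*The right side has maximum $4$, attained at $\beta=1/3$.*

*Proof.* Put $Q=I-cA$, and write

$$z=T_cu_n,\quad v=T_cz,\quad w=u_{n+1},\quad z^+=T_cw,\quad \Delta=z^+-z,\quad e=v-z^+ .$$

Then $w=z+\beta(\Delta+e)$. Since $Qw-z^+\in c\,\partial g(z^+)$, the subgradient inequality and the expansion of $f$ at $z^+$ give

$$c\big(\varphi(z)-\varphi(z^+)\big)\ge\tfrac12\langle\Delta,(I+(1-2\beta)Q)\Delta\rangle-\beta\langle Q\Delta,e\rangle .$$

Also $Qz-v\in c\,\partial g(v)$, so the monotonicity of $\partial g$ gives

$$-\beta\langle Q\Delta,e\rangle\ge\langle e,(I+\beta Q)e\rangle .$$

Under (3.1), both quadratic forms are uniformly positive. Thus $\|\Delta\|^2+\|e\|^2$ is summable over $n$.

For $p=T_cy$, the inequality $cg(p)\le\langle p,Qy-p\rangle$ implies

$$\|p\|^2+2c\varphi(p)\le\|y\|^2+cL\|p-y\|^2 .$$

Applying this with $y=z$ and with $y=w$, we obtain

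$$\|z^+\|^2+2c\varphi(z^+)\le\|z\|^2+cL\big(\|v-z\|^2+\|z^+-w\|^2\big).$$

The last term is summable, and therefore so is $\varphi(T_cu_n)$.

Suppose now that (3.1) fails, and put $m=\max\{\beta,1-2\beta\}$. On $\mathbb R$, take $f(x)=\lambda x^2/2$ with $c\lambda=1+1/m$, so that $\lambda\le L$. If $m=\beta$, take $g=0$; then every sequence (1.3) is constant. Otherwise, let $g$ be the indicator of $[-1,1]$ and let $u_0=m$; then $T_cu_n=(-1)^{n+1}$. □

With a longer memory, any constant step can be stabilized. Our first algorithm averages the previous evaluation point, the anchor $x_0$, a discounted sum of the iterates, and the latest iterate.

---

**Algorithm 1.** Averaged Viscosity Algorithm with a Constant Step

**Initialization:** Choose $\kappa\ge1$ and $x_0\in H$. Put $c=\kappa/L$, $\alpha=\kappa^{-1/2}$, $\rho=1-\alpha$ and $r_k=k(k-1)/2$. Set $y_0=x_0$, $S_0=0$ and $t_0=0$.

**Iterative steps:** For $k\ge1$:

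**Step 1.** Compute

$$U_k=4\kappa k\,x_0+\rho kS_{k-1}+r_kx_{k-1},\qquad m_k=4\kappa k+\rho kt_{k-1}+r_k .$$

**Step 2.** Compute

$$y_k=\frac{2\kappa r_k\,y_{k-1}+U_k}{2\kappa r_k+m_k},\qquad x_k=T_cy_k .$$

**Step 3.** Set $S_k=\rho S_{k-1}+kx_k$ and $t_k=\rho t_{k-1}+k$.

**Output:** $\bar x_n=\sum_{k=1}^nk^2x_k\big/\sum_{k=1}^nk^2$.

---

The vector $U_k$ is a nonnegative combination of $x_0,\dots,x_{k-1}$ of total weight $m_k$. Hence Algorithm 1 is an averaging scheme.

**Theorem 3.2.** *For every problem and every $\kappa\ge1$, the sequences $\{x_n\}$ and $\{\bar x_n\}$ of Algorithm 1 converge strongly to $P_\Omega x_0$. Moreover, for all $n\ge\sqrt\kappa$,*

$$\varphi(\bar x_n)-\varphi^*\le LR^2\Big(\frac{72}{n\sqrt\kappa}+\frac{1152\,\kappa}{n^2}\Big).$$

*Proof.* Put $B_k=2\kappa r_{k+1}$. Then $B_k-B_{k-1}=2\kappa k\le m_k$, and

$$(B_{k-1}+m_k)y_k-B_{k-1}y_{k-1}=U_k .$$

Lemma 2.1 and (2.3) give

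$$2c\sum_{k=1}^nm_kg(x_k)\le E-cJ, \tag{3.2}$$

where

$$E=2\sum_{k=1}^n\big\langle x_k,\,U_k-m_kx_k+B_{k-1}(x_{k-1}-x_k)\big\rangle,\qquad J=2\sum_{k=1}^n\langle x_k,U_k\rangle_A .$$

*Estimate of $E$.* Write $U_k=\sum_{j<k}K_{kj}x_j$, so that $m_k=\sum_{j<k}K_{kj}$. Here $K_{k0}=4\kappa k$, and

$$K_{kj}=kj\rho^{k-j}+r_k\mathbf 1_{\{j=k-1\}}\qquad(1\le j<k).$$

Since $\sum_{i\ge1}\rho^i=\rho/\alpha$ and $\sum_{i\ge1}i\rho^i=\rho\kappa$, we have for $j\ge1$

$$\sum_{k>j}K_{kj}=r_{j+1}+j\Big(\frac{j\rho}{\alpha}+\rho\kappa\Big),\qquad m_j\ge4\kappa j+r_j+j\Big(\frac{j\rho}{\alpha}-\rho\kappa\Big). \tag{3.3}$$

The second relation uses $\rho t_{j-1}=\sum_{i=1}^{j-1}(j-i)\rho^i\ge\sum_{i\ge1}(j-i)\rho^i$.

Expand $E$ by (2.1). For $1\le j<n$, the coefficient of $\|x_j\|^2$ is

$$\sum_{k=j+1}^nK_{kj}+B_j-B_{j-1}-m_j\le j(1+2\rho\kappa-2\kappa)=j(1-2\sqrt\kappa)<0 .$$

The coefficient of $\|x_0\|^2$ is $4\kappa r_{n+1}$. The coefficient of $\|x_n\|^2$ is $-(m_n+B_{n-1})\le-B_n$. Dropping some nonpositive terms, we get

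$$E\le4\kappa r_{n+1}R^2-2\kappa r_{n+1}\|x_n\|^2-4\kappa\sum_{k=1}^nk\|x_k-x_0\|^2-2\kappa\sum_{k=1}^nr_k\|x_k-x_{k-1}\|^2 . \tag{3.4}$$

*Estimate of $J$.* Put

$$V_n=\sum_{k=1}^nkx_k,\qquad G_n=\|S_n\|_A^2+(1-\rho^2)\sum_{k=1}^{n-1}\|S_k\|_A^2 .$$

We have

$$2\langle kx_k,\rho S_{k-1}\rangle_A=\|S_k\|_A^2-\rho^2\|S_{k-1}\|_A^2-k^2\|x_k\|_A^2 .$$

Expand $2r_k\langle x_k,x_{k-1}\rangle_A$ as well, and use $r_k+r_{k+1}=k^2$. This gives

$$J=8\kappa\langle x_0,V_n\rangle_A+G_n-r_{n+1}\|x_n\|_A^2-\sum_{k=1}^nr_k\|x_k-x_{k-1}\|_A^2 . \tag{3.5}$$

Let $n\ge\sqrt\kappa$, so that $\alpha n\ge1$. Summation by parts yields

$$V_n=S_n+\alpha\sum_{k<n}S_k,\qquad \sum_{k=1}^nk^2x_k=nS_n+\sum_{k<n}\big(\alpha(k+1)-1\big)S_k .$$

Here $|\alpha(k+1)-1|\le\alpha n$, and $1-\rho^2\ge\alpha$. The Cauchy–Schwarz inequality therefore gives

$$\|V_n\|_A^2\le2\alpha nG_n,\qquad\Big\|\sum_{k=1}^nk^2x_k\Big\|_A^2\le2\alpha n^3G_n . \tag{3.6}$$

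In particular,

$$8\kappa|\langle x_0,V_n\rangle_A|\le\tfrac12G_n+64\kappa^{3/2}nLR^2 .$$

Combining this with (3.2), (3.4), (3.5) and $c\|\cdot\|_A^2\le\kappa\|\cdot\|^2$, we obtain

$$2c\sum_{k=1}^nm_kg(x_k)+\frac c2G_n+\kappa r_{n+1}\|x_n\|^2+4\kappa\sum_{k=1}^nk\|x_k-x_0\|^2\le\big(4\kappa r_{n+1}+64\kappa^{5/2}n\big)R^2 . \tag{3.7}$$

*The rate.* By (3.3), $m_k\ge k^2(\sqrt\kappa-\frac12)\ge k^2/(2\alpha)$. Also $\sum_{k\le n}k^2\ge n^3/3$. Jensen's inequality, (3.6) and (3.7) give

$$\varphi(\bar x_n)\le\frac{6\alpha}{n^3}\sum_{k=1}^nm_kg(x_k)+\frac{9\alpha}{n^3}G_n\le\frac{18\alpha}{cn^3}\big(4\kappa n^2+64\kappa^{5/2}n\big)R^2 .$$

This is the stated bound.

*Strong convergence.* Fix $\kappa$ and put $\hat x_n=V_n/r_{n+1}$. By (3.7), $G_n=O(n^2)$ and $\sum_{k\le n}k^2g(x_k)=O(n^2)$. Summation over dyadic blocks gives $\sum_{k\le n}kg(x_k)=O(n)$. Together with (3.6), this shows that $\varphi(\hat x_n)=O(1/n)$.

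Dividing (3.7) by $\kappa r_{n+1}$ and applying Jensen's inequality, we get

$$\|x_n\|^2+4\|\hat x_n-x_0\|^2\le4R^2+O(1/n).$$

Thus $\{\hat x_n\}$ is bounded, and its weak cluster points lie in $\Omega$. Consequently $\liminf\|\hat x_n-x_0\|\ge R$, which forces $x_n\to0=x^*$. The averages $\bar x_n$ have the same limit. □

Next we let the step grow. The resulting algorithm has exactly the form proposed by Mann, with parabolic weights.

---

**Algorithm 2.** Parabolic Mean Value Algorithm

**Initialization:** Choose $x_0\in H$.

**Iterative steps:** For $k\ge1$, compute

$$y_k=\frac{\sum_{j=0}^{k-1}(k+j)(k+1-j)\,x_j}{\sum_{j=0}^{k-1}(k+j)(k+1-j)},\qquad c_k=\frac{k(k+1)}{3L},\qquad x_k=T_{c_k}y_k .$$

**Output:** $\bar x_n=\dfrac2{n(n+1)}\sum_{k=1}^nkx_k$.

---

**Theorem 3.3.** *For every problem and every $n\ge1$, Algorithm 2 satisfies*

$$\varphi(\bar x_n)-\varphi^*\le\frac{27LR^2}{n(n+1)} .$$

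*Proof.* Put $a_k=k(k+1)$, so that the weight of $x_j$ in $y_k$ is $a_k-j(j-1)$. Let $Y_k$ and $Z_k$ be the numerator and denominator of $y_k$, with $Y_0=0$ and $Z_0=0$. In this proof, $S_k=\sum_{j=0}^kx_j$. Then

$$Y_k-Y_{k-1}=2kS_{k-1}+2(k-1)x_{k-1},\qquad Z_k=ka_k-\tfrac13k(k-1)(k-2). \tag{3.8}$$

Define

$$w_{kj}=\begin{cases}1-j(j-1)/a_k,&0\le j<k,\\0,&j\ge k,\end{cases}\qquad \sigma_k=\sum_jw_{kj},\qquad X_k=\sum_jw_{kj}(x_j-x_k).$$

The numbers $w_{kj}$ are nondecreasing in $k$. For $k\ge1$ we have $\sigma_k=Z_k/a_k\ge2k/3$. By (2.3), $Z_ks_k=3LX_k-AY_k$.

Apply Lemma 2.1 with $B_k=Z_k/(k+1)$ and $m_k=(Z_k-Z_{k-1})/k\ge2k$. It gives

$$2\sum_{k=1}^nkg(x_k)\le\frac{3L}2E-J, \tag{3.9}$$

where now

$$E=\sum_{k=1}^n\frac2k\langle x_k,X_k-X_{k-1}\rangle,\qquad J=\sum_{k=1}^n\frac1k\langle x_k,Y_k-Y_{k-1}\rangle_A .$$

*Estimate of $E$.* We have

$$X_k-X_{k-1}=\sum_{j<k}(w_{kj}-w_{k-1,j})(x_j-x_k)+\sigma_{k-1}(x_{k-1}-x_k),$$

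and all coefficients here are nonnegative. Expand $E$ by (2.1). Summation by parts shows that

$$\sum_{k>j}\frac{w_{kj}-w_{k-1,j}}k=\sum_{k>j}\frac{w_{kj}}{a_k}=\frac1{j+1}-j(j-1)\sum_{k>j}\frac1{a_k^2}. \tag{3.10}$$

Hence the coefficient of $\|x_0\|^2$ is at most $1$. The coefficient of $\|x_n\|^2$ is $-\sigma_n/n\le-2/3$.

For $1\le j<n$, the coefficient of $\|x_j\|^2$ is at most (3.10) plus $\sigma_j/(j+1)-\sigma_j/j=-Z_j/a_j^2$. By (3.8), this sum equals

$$j(j-1)\Big(h_j-\sum_{k>j}\frac1{a_k^2}\Big),\qquad\text{where } h_j=\frac{j-2}{3a_j^2}.$$

For $k\ge2$, the inequality $h_{k-1}-h_k\le a_k^{-2}$ is equivalent to $(k-3)(k+1)\le(k-1)^2$, which is true. Since $h_k\to0$, the coefficient is nonpositive. With $e_k=(k-1)/k$, we conclude that

$$E\le R^2-\tfrac23\|x_n\|^2-\tfrac23\sum_{k=1}^ne_k\|x_k-x_{k-1}\|^2 . \tag{3.11}$$

*Estimate of $J$.* By (3.8),

$$J=\|S_n\|_A^2-\|x_0\|_A^2-\sum_{k=1}^n\|x_k\|_A^2+\sum_{k=1}^ne_k\big(\|x_k\|_A^2+\|x_{k-1}\|_A^2-\|x_k-x_{k-1}\|_A^2\big).$$

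Since $e_1=0$ and $e_k\ge\frac12$ for $k\ge2$, it follows that

$$J\ge\|S_n\|_A^2-\|x_0\|_A^2-\tfrac12\|x_1\|_A^2-\tfrac12\|x_n\|_A^2-\sum_{k=1}^ne_k\|x_k-x_{k-1}\|_A^2 .$$

The operator $T_{c_1}$ is nonexpansive, so $\|x_1\|\le R$. Combining the last display with (3.9) and (3.11), we obtain for all $n\ge1$

$$2\sum_{k=1}^nkg(x_k)+\|S_n\|_A^2+\frac L2\|x_n\|^2\le3LR^2 .$$

Thus $g(\bar x_n)\le3LR^2/a_n$, and $\|S_k\|_A\le\sqrt{3L}\,R$ for every $k\ge0$. Finally, $\sum_{k=1}^nkx_k=\sum_{k=0}^{n-1}(S_n-S_k)$, so $\frac12\|\bar x_n\|_A^2\le24LR^2/(n+1)^2$. Adding the two bounds completes the proof. □

We now show that Theorem 3.2 has the right order, and that Theorem 3.3 needs its long steps. The lower bounds hold for every choice of weights, even weights chosen with full knowledge of the problem.

**Theorem 3.4.** *Let $N\ge1$ and $L>0$.*

*(i) For every $\kappa>0$, there is a problem of dimension at most $N+4$, with $R>0$, on which every averaging scheme with $c_k\equiv\kappa/L$ satisfies*

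$$\varphi(\bar x)-\varphi^*\ge10^{-5}LR^2\min\Big\{1,\ \frac1{N\sqrt\kappa}+\frac{\kappa}{N^2}\Big\}.$$

*(ii) For $4\le\kappa\le N^2$, there is a problem of dimension $N+2$, with $R>0$, on which every averaging scheme with $0<c_k\le\kappa/L$ satisfies*

$$\varphi(\bar x)-\varphi^*\ge\frac{LR^2}{64N\sqrt\kappa}.$$

*Proof.* By scaling, we may take $L=1$. Put $c=\kappa$ and $\theta_k=c_k/c\in(0,1]$.

Given a run of (1.4), attach a polynomial in $q$ to each of its points as follows:

- the polynomial of $x_0$ is $1$;
- the polynomial of $x_k$ is $1-\theta_k+\theta_kq$ times that of $y_k$;
- a convex combination of points receives the same combination of their polynomials.

Each such polynomial $P$ has nonnegative coefficients, degree at most $N$, and $P(1)=1$. Call $d=P'(1)\le N$ the *depth* of the point. The $k$th evaluation increases depth by $\theta_k$, and convex combinations average it. By Jensen's inequality, $P(2)\ge2^d$.

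Our problems are direct sums of the blocks below, so $T_{c_k}$ acts on each block separately. Every block has the unique minimizer $0$, minimum value $0$, and a starting point of norm $1$. The first block penalizes large depth, and the other two penalize small depth. Assume for now that $c\ge4$, and put

$$D=8\max\{1,N/\sqrt c\}.$$

*Block 1.* We use the classical extremal property of Chebyshev polynomials, as in [22]. Let $q_0,\dots,q_N$ be the extremal points of the Chebyshev polynomial of degree $N$, transferred to $[1-c,-1]$. Let $\ell_j$ be the associated Lagrange polynomials. The signs of the numbers $\ell_j(2)$ match the values of the Chebyshev polynomial at the nodes. Hence

$$\Lambda:=\sum_j|\ell_j(2)|=\cosh\Big(N\operatorname{arcosh}\Big(1+\frac6{c-2}\Big)\Big)\le e^{5N/\sqrt c},$$

where we used $\operatorname{arcosh}(1+x)\le\sqrt{2x}$. Start in $\mathbb R^{N+1}$ from $u_j^0=(|\ell_j(2)|/\Lambda)^{1/2}$.

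For (i), take

$$f_1(u)=\tfrac12\|u\|^2,\qquad g_1(u)=\frac1{2c}\sum_j\Big(\frac{1-c}{q_j}-1\Big)u_j^2 .$$

For (ii), take

$$f_1(u)=\frac1{2c}\sum_j(1-q_j)u_j^2,\qquad g_1=0 .$$

In both cases the $k$th evaluation multiplies $u_j$ by $1-\theta_k+\theta_kq_j$. The output therefore has coordinates $u_j=P(q_j)u_j^0$, and

$$2^d\le P(2)\le\Lambda\sum_ju_j^0|u_j|\le\Lambda\|u\| .$$

If the output has depth $d>D$, then $\|u\|>1$. In that case the block contributes at least $1/2$ to the gap in (i), and at least $1/c$ in (ii).

*Block 2.* On $\mathbb R$, take $f_2=0$ and $g_2(t)=|t|/(2cD)$, starting from $t=1$. An evaluation decreases $t$ by at most $\theta_k/(2D)$. Hence a point of depth $d$ satisfies $t\ge1-d/(2D)$. If the output has $d\le D$, the block contributes at least $1/(4cD)$.

Blocks 1 and 2 together have $R^2=2$, and they prove (ii).

*Block 3.* This block is used only in (i). It makes a long step throw the iterate far along an almost flat direction. Put

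$$\varepsilon=(4cD)^{-1/2},\qquad\eta=(c-1)\varepsilon,\qquad\delta=\eta\varepsilon^2 .$$

On $\mathbb R^2$, start from $(p,t)=(1,0)$ and take

$$f_3(p,t)=\tfrac12p^2,\qquad g_3(p,t)=\begin{cases}\delta|t|,&p+\varepsilon t\ge0,\\+\infty,&\text{otherwise.}\end{cases}$$

If $(p',t')=T_c(p,t)$, there are $\nu\ge0$ and $\zeta\in[-1,1]$ such that

$$p'=(1-c)p+\nu,\qquad t'=t+\varepsilon\nu-c\delta\zeta,\qquad p'\ge-\varepsilon t' .$$

Eliminating $\nu$ gives $(1+\varepsilon^2)t'\ge t+\eta p-c\delta$. Since $\eta\varepsilon<1$,

$$t'+\eta p'\ge(1-\eta\varepsilon)t'\ge\vartheta\,(t+\eta p-c\delta),\qquad\text{where }\vartheta=\frac{1-\eta\varepsilon}{1+\varepsilon^2}.$$

Here $0\le1-\vartheta\le c\varepsilon^2=1/(4D)$ and $c\delta=\eta/(4D)$. By induction, every point of depth $d$ satisfies

$$t+\eta p\ge\eta\Big(1-\frac d{2D}\Big).$$

If the output has $d\le D$, then $p\ge1/4$ or $t\ge\eta/4$. The block then contributes at least

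$$\min\Big\{\frac1{32},\frac{\delta\eta}4\Big\}=\min\Big\{\frac1{32},\frac{(c-1)^2}{64c^2D^2}\Big\}\ge\frac1{256D^2}.$$

*Conclusion of (i).* The sum of the three blocks has $R^2=3$. Whatever the depth of the output, its gap is at least

$$\max\Big\{\frac1{4cD},\frac1{256D^2}\Big\}.$$

Write $\Psi=1/(N\sqrt c)+c/N^2$. The last quantity is at least $2^{-15}\Psi$ if $c\le N^2$, and at least $2^{-14}$ otherwise. Since $3\cdot2^{15}<10^5$, this proves (i) for $c\ge4$.

For $c<4$, use Block 2 alone with $D=N$. Then $R=1$, and the gap is at least $1/(4cN)\ge\Psi/72$. □

**Corollary 3.5.** *Let $\mathcal E_N(\kappa)$ be the infimum, over averaging schemes with $N$ evaluations and constant step $\kappa/L$, of the worst-case value of $(\varphi(\bar x)-\varphi^*)/(LR^2)$ over problems (1.1) of all dimensions. Up to absolute constants,*

$$\mathcal E_N(\kappa)\asymp\frac1{N\sqrt\kappa}+\frac\kappa{N^2}\quad(1\le\kappa\le N^2),\qquad\inf_{\kappa>0}\mathcal E_N(\kappa)\asymp N^{-4/3}.$$

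*With variable steps the optimal order is $N^{-2}$. Any prescribed step schedule attaining this order has $\max_{k\le N}c_k\gtrsim N^2/L$ for large $N$.*

*Proof.* The first relation follows from Theorems 3.2 and 3.4(i). The expression on its right is at least $N^{-4/3}$ for every $\kappa>0$, and equals $2N^{-4/3}$ at $\kappa=N^{2/3}$. This gives the second relation.

For variable steps, the upper bound is Theorem 3.3. For the lower bound take $g=0$, so that (1.4) stays in $x_0$ plus the span of the evaluated gradients. By [23, Theorem 2.1.7], there is a convex quadratic in dimension $2N+1$ on which every such method has gap at least $3LR^2/(32(N+1)^2)$. The last assertion follows from Theorem 3.4(ii). □

## 4. APPLICATION TO MACHINE LEARNING

The extreme learning machine in [1] is trained by selecting the solution of least norm of

$$\min_u\ \|\mathbf Hu-\mathbf T\|^2+\lambda\|u\|_1 .$$

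Up to an additive constant, this is (1.1)–(1.2) with $A=2\mathbf H^{\mathsf T}\mathbf H$, $L=2\|\mathbf H\|^2$ and $x_0=0$. Algorithm 1 therefore converges to the required output weights for every constant step $c\ge1/L$. Algorithm 2 solves the inner problem at rate $O(n^{-2})$.

Each iteration costs one gradient and one soft-thresholding. Both algorithms store a fixed number of vectors; for Algorithm 2 this follows from (3.8).

For the outer objective (1.2), MIFBA started at $x_0$ with its inertial parameters set to zero is itself an averaging scheme. Its steps are below $2/L$. Theorem 3.4(ii) with $\kappa=4$ then shows that, on the class (1.1), its worst-case gap after $N\ge2$ evaluations is at least $LR^2/(128N)$, whatever its averaging parameters. Thus the obstacle to acceleration is the length of the step, and not the absence of inertia.

These are worst-case statements, and we report no numerical experiments. The lower bounds concern the whole class (1.1), rather than the $\ell_1$ penalty alone.

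## 5. CONCLUSIONS

For a quadratic loss and an arbitrary convex regularizer, convex combinations of forward–backward evaluations suffice for acceleration. The optimal exponent is $1$ for classical steps, $4/3$ for the best constant step, and $2$ for growing steps. These results determine the power of averaging; they do not improve on the oracle complexity of FISTA.

The upper bounds use the linearity of $\nabla f$, which makes the gradient of an average equal to the average of the gradients. The lower bounds apply to general smooth convex $f$ as well. The optimal rate of (1.4) on that larger class is left open, as is the convergence of the iterates of Algorithm 2.
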